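# Beyond Fixed Dimension: Doubly Robust Generalized U with More Parameters than Subjects

Claude

*Autonomous unpublished manuscript*

## Abstract

The doubly robust generalized U statistic (DRGU) combines a propensity model with an outcome model for pairs of subjects. Its asymptotic normality, double robustness and efficiency have been stated for a fixed number of parameters. In this paper, we (i) construct a debiased DRGU that has all three properties with up to $o(n^2/\log^3 n)$ parameters and $n$ subjects, without sparsity, provided that a second quantity, the dimension per subject, is $o(n/\log^2 n)$; and (ii) prove a matching lower bound for the Mann–Whitney effect under a logistic model with all cross-subject interactions. In that model, the limit for doubly robust root-$n$ inference is of exact order $n^2/\log^4 n$ parameters. At any larger order, no estimator attains a polynomial rate.

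## 1 Introduction

Comparing treated and control subjects in pairs is a standard way to measure a treatment effect on a heavy-tailed outcome. Wei, Nguyen, Zelditch and Chen [1] add covariate adjustment to such comparisons through U-statistic estimating equations. Their main result, Theorem 2, says that the resulting DRGU is asymptotically normal, consistent if one working model is correct, and efficient if both are.

That theorem keeps the working models fixed as $n$ grows. Richer adjustment raises three difficulties:

- (i) *Many parameters.* Letting $k$ covariates of one subject interact with those of the other takes $k^2$ coefficients, which can far exceed $n$.
- (ii) *Dependence.* There are about $n^2$ pairs, but only $n$ independent subjects.
- (iii) *Bias.* Plugging in a high-dimensional fit can cause a bias larger than the standard error.

The contributions of this paper are:

1) **A dimension for pairwise models.** The noise in the estimating equation has squared size $d/n+p/n^2$, where $p$ counts parameters and $d$ is a *dimension per subject* that can be much smaller (Lemma 1).

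2) **Inference with $p\gg n$.** A polynomial-time estimator is asymptotically normal, gives doubly robust confidence intervals, and is efficient when both models hold, whenever $d\log^2n=o(n)$ and $p\log^3n=o(n^2)$ (Theorem 2).

3) **A sharp threshold.** For the interaction model this range is optimal, including the power of the logarithm (Theorem 4).

The rest of this section reviews related work and fixes notation. Section 2 sets up the estimating equation, and Section 3 gives the estimator and the results. Sections 4 and 5 discuss and conclude. Proofs are in the Appendix.

### 1.1 Related Works

Doubly robust, locally efficient causal U-statistics appear in Mao [2], and regression on pairs in Thas et al. [3]. Escanciano and Terschuur [4] and Chen and Li [5] allow machine-learned nuisance functions. Such first-order theory needs both fits to be consistent, with a product of errors that is $o(n^{-1/2})$. For $k$ dense covariates and errors of order $\sqrt{k/n}$, this means $k=o(\sqrt n)$.

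For estimating equations on single observations, Lin et al. [6] show that plug-in inference can fail at dimension $\sqrt n$, while the jackknife reaches about $n^{2/3}$. Higher-order influence functions [7, 8, 9] and Taylor corrections over independent blocks [10] remove further bias terms. Chang and Kuchibhotla [11] use corrections of order $\log n$ and reach dimension $o(n/\log^2n)$ for precision matrices and linear regression. Bonhomme et al. [12] build orthogonal moments of any given order from rooted trees, with an independent observation at each node. Other high-dimensional doubly robust results use sparsity [13] or special covariate laws [14]. To our knowledge, none of these covers a dense, nonlinear, possibly misspecified pairwise model with more parameters than subjects.

Our correction uses the independent-block idea of [10, 12], taken to logarithmic order as in [11]. Triangular matrices were used to compute ordered products by Kong and Valiant [15]. The dimension per subject is related to the conditional variance terms in U-statistic inequalities [16]. Growing batches [17] and standard errors from group estimates [18] are standard. The lower bound combines hidden-direction distributions [19] with the obstruction that complex singularities cause in Gaussian deconvolution [20, 21].

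### 1.2 Problem Setup and Preliminaries

We observe $n$ independent copies of $o=(y,z,w)$, with outcome $y=y(z)$, binary treatment $z$ and covariates $w$. Treatment is unconfounded given $w$, and $\pi(w)=E(z\mid w)\in(0,1)$. A prime marks an independent copy.

***Treatment Effect***: For a monotone kernel $\varphi$, let
$$g(w,w')=E\{\varphi(y(1)-y'(0))\mid w,w'\},\qquad \delta=E\,g(w,w').$$
The choice $\varphi(s)=1\{s>0\}$ gives the Mann–Whitney effect. In [1], $\delta$ is written with two potential outcomes of one subject, which is in general not identified. The statistic and the efficiency calculation there concern the two-subject quantity above.

***Notation***: For a function $f$ of an ordered pair, let $Pf=Ef(o,o')$. Its Hájek projection is
$$\mathcal H[f](o)=E\{f(o,o')+f(o',o)\mid o\}-2Pf .$$
For a batch of $m$ subjects, $Uf$ is the average of $f$ over its $m(m-1)$ ordered pairs. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_q$ for the $L^q$ norm.

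## 2 Estimating Equation

### 2.1 Working Models

Choose feature vectors $x=x(w)$ and $v=v(w,w')$, and put $x'=x(w')$. The working models are
$$\pi(w)=\Lambda(x^\top\beta),\qquad g(w,w')=\psi(v^\top\gamma),$$
where $\Lambda$ is the logistic function. Let $\theta=(\beta,\gamma)\in\mathbb R^p$. With $\varphi=\varphi(y-y')$, define
$$S(\theta)=\begin{pmatrix}x\{z-\Lambda(x^\top\beta)\}\\ z(1-z')\,v\{\varphi-\psi(v^\top\gamma)\}\end{pmatrix},$$
$$h(\theta)=\frac{z}{\Lambda(x^\top\beta)}\cdot\frac{1-z'}{1-\Lambda(x'^\top\beta)}\cdot\{\varphi-\psi(v^\top\gamma)\}+\psi(v^\top\gamma).$$
Symmetrizing $h$ gives the DRGU kernel. The outcome equation in [1] subtracts $\pi(w)\{1-\pi(w')\}g$, using the working propensity. We subtract $z(1-z')g$, so that the equation stays unbiased when the propensity model is wrong. We also omit working-variance weights.

Fix $A\ge1$, $\varsigma\in(0,2]$ and $\psi$. The data law and the features may change with $n$, subject to these conditions.

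- **(C1)** For unit vectors $e$ and all $q\ge2$, $\|e^\top x\|_q\le A\sqrt q$ and $\|e^\top v\|_q\le Aq$.
- **(C2)** $E\,xx^\top\succeq I/A$ and $E\,z(1-z')vv^\top\succeq I/A$.
- **(C3)** $\|z(1-z')\varphi\|_{2+\varsigma}\le A$, and $PS(\theta^*)=0$ for some $|\theta^*|\le A$.
- **(C4)** $\psi'>0$, $|\psi(0)|\le A$, and $\sup|\psi^{(r)}|\le A^rr!$ for all $r\ge1$.

The identity, logistic and probit links satisfy (C4). Neither model is assumed correct. Put
$$B(\theta)=-\nabla PS(\theta),\quad B=B(\theta^*),\quad G=\nabla Ph(\theta^*),\quad \delta^*=Ph(\theta^*),$$
$$f^*=h(\theta^*)+G^\top B^{-1}S(\theta^*),\qquad \vartheta=\mathcal H[f^*],\qquad V=\operatorname{Var}\vartheta .$$
Thus $V$ is the usual sandwich variance for these equations.

### 2.2 Dimension per Subject

Let $D_1(w)=\|E(vv^\top\mid w)\|_{\rm op}$ and $D_2(w')=\|E(vv^\top\mid w')\|_{\rm op}$. We call $d\ge\dim x$ a **dimension per subject** if
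$$\|D_1\|_q\le qd\quad\text{and}\quad\|D_2\|_q\le qd\qquad\text{for all }q\ge1 .$$

**Lemma 1.** *For any scalar function $\chi(o,o')$ and a batch of $m\ge2$ subjects,*
$$E\,|(U-P)(v\chi)|^2\le\frac4m\,P\Big[\Big(D_1+D_2+\frac{|v|^2}{m}\Big)\chi^2\Big].$$

The number of parameters is therefore divided by the number of pairs. Here are three examples, with $x$ a sub-Gaussian vector made of an intercept and $k$ covariates (Appendix A.1).

| Outcome model | Features $v$ | Order of $p$ | Order of $d$ |
|---|---|---|---|
| Additive, as in [1] | $x$ and $x'$, with one intercept | $k$ | $k$ |
| Interaction | $x\otimes x'$ | $k^2$ | $k$ |
| Similarity | additive, plus $a_j(w)a_j(w')$ for $j\le K$ | $k+K$ | $k$ |

In the last row, $a(w)$ is any sub-Gaussian vector with bounded coordinates.

## 3 U Statistics with Estimating Equation

### 3.1 Debiased Doubly Robust Generalized U

Appendix A.2 gives constants $0<c_0<C_0$, depending only on $A$ and $\psi$, with $c_0I\preceq B(\theta)\preceq C_0I$ for $|\theta|\le A$. Set
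$$\alpha=\frac1{C_0},\qquad t=\Big(1-\frac{c_0}{C_0}\Big)^{-1/2},\qquad L=\Big\lceil\frac{\log n}{\log t}\Big\rceil,\qquad \rho^8=\frac{(d+L)L^2}{n}+\frac{pL^3}{n^2}.$$

**Algorithm 1 (Mini-batch pilot).**

1. Reserve $\lfloor n\rho^2\rfloor$ subjects. From them form disjoint batches of sizes $\lceil2t^j\rceil$, $j=1,2,\dots$, for as long as they last.
2. Start at $\theta=0$. On each batch in turn, replace $\theta$ by the projection of $\theta+\alpha US(\theta)$ onto $\{|\theta|\le A\}$.
3. Output the last iterate $\tilde\theta$.

To remove the pilot's bias, we take gradient steps with a matrix in place of $\theta$. Let $\Theta$ be an upper triangular $L\times L$ array with entries in $\mathbb R^p$. It has $\tilde\theta$ on the diagonal and entries $N_{ab}$ for $a<b$.

Each of the three linear predictors in $S$ and $h$ then becomes a real matrix $sI+X$, with $X$ strictly upper triangular. A smooth function acts on it by
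$$f(sI+X)=\sum_{r<L}\frac{f^{(r)}(s)}{r!}X^r .$$
This defines $S(\Theta)$ and $h(\Theta)$. Scalars are read as multiples of $I$, and factors are multiplied in the order written. The $(a,b)$ entry involves only those $N_{a'b'}$ with $a\le a'<b'\le b$.

**Algorithm 2 (Triangular correction).**

1. Split the other subjects into $L$ batches of size $m=\lfloor(n-\lfloor n\rho^2\rfloor)/L\rfloor$, with pair averages $U_1,\dots,U_L$.
2. With $N_{bb}=0$, compute for $b=1,\dots,L-1$ and $a\le b$
$$N_{a,b+1}=N_{ab}+\alpha\,U_b[S(\Theta)_{ab}].\tag{1}$$
3. Set $\hat\delta_1=\sum_{b=1}^LU_b[h(\Theta)_{1b}]$ and $\hat\theta_1=\tilde\theta+\sum_{b=2}^LN_{1b}$.
4. Repeat steps 2 and 3 with the batches in cyclic order starting at batch $l$, to get $\hat\delta_l$ and $\hat\theta_l$.
5. Output the averages $\hat\delta$ and $\hat\theta$ over $l=1,\dots,L$, and $\hat V=\frac m{L-1}\sum_l(\hat\delta_l-\hat\delta)^2$.

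In any product $N_{a_0a_1}N_{a_1a_2}\cdots$, the factors use disjoint batches. The mean of the product is thus the product of the means, and sampling noise creates no bias. Given the derivatives of the links, the cost is $O\{n^2(pL^2+L^4)\}$ operations. No $p\times p$ matrix is formed.

**Theorem 2.** *Assume (C1)–(C4) and*
$$d\log^2n=o(n),\qquad p\log^3n=o(n^2).\tag{2}$$

*(i) **Asymptotic normality.** We have*
$$\hat\delta-\delta^*=\frac1n\sum_{i=1}^n\vartheta(o_i)+o_p(n^{-1/2}),\qquad \hat V-V\to_p0 .$$
*If $V$ is bounded away from zero, then $\sqrt{n/\hat V}\,(\hat\delta-\delta^*)\to_dN(0,1)$. For deterministic unit vectors $e$, the same expansion holds for $e^\top(\hat\theta-\theta^*)$, with influence function $\mathcal H[e^\top B^{-1}S(\theta^*)]$.*

*(ii) **Double robustness.** If either working model is correct, then $\delta^*=\delta$. So (i) gives confidence intervals for $\delta$ without knowing which one is.*

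*(iii) **Efficiency.** If both are correct, then $\vartheta$ is the efficient influence function of $\delta$ in the nonparametric model, and $V$ is the semiparametric bound of [1, 2].*

The proof is in Appendices B and C. The theorem holds along every sequence of laws satisfying the conditions, so it is uniform over them.

### 3.2 Efficiency with All Interactions

Take $w\in\mathbb R^k$, $x=(1,w)$ and $v=x\otimes x'$. The outcome model is $g=\psi(x^\top\Gamma x')$, with no sparsity or rank restriction on $\Gamma$. It contains the additive model. Replace (C1) and (C2) by
$$\|e^\top x\|_q\le A\sqrt q\quad(|e|=1,\ q\ge2),\qquad E\,zxx^\top\succeq I/A,\qquad E(1-z)xx^\top\succeq I/A.\tag{3}$$

**Corollary 3.** *Under (3), (C3) and (C4), the conclusions of Theorem 2 hold for the interaction model whenever $k=o(n/\log^2n)$, that is, whenever $p=o(n^2/\log^4n)$.*

This range is sharp. Take $\varphi(s)=1\{s>0\}$ and $\psi=\Lambda$. Let $\mathcal P_k(A)$ be the set of laws that satisfy (3) and (C3) and for which the interaction model is correct.

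**Theorem 4.** *There is an absolute constant $A_0$ with the following property. For every $\epsilon\in(0,1)$ there is $K_\epsilon$ such that, if $k\ge K_\epsilon n/\log^2n$, then*
$$\liminf_{n\to\infty}\ \inf_{\check\delta}\ \sup_{\mathcal P_k(A_0)}\Pr\big(|\check\delta-\delta|\ge n^{-\epsilon}\big)\ge\frac12,$$
*where the infimum is over all estimators.*

The proof is in Appendix D. Taking $\epsilon<1/2$ shows that doubly robust root-$n$ estimation requires $p=O(n^2/\log^4n)$.

### 3.3 Debiased Generalized U for Longitudinal Data

Suppose outcomes are recorded at a fixed number of times, with one outcome model for each time. Run the algorithms for each time on the same split, using common upper bounds for $d$ and $p$.

**Corollary 5.** *If the conditions of Theorem 2 hold at each time, its expansions hold jointly. The matrix version of $\hat V$ consistently estimates the covariance of the influence functions, and (ii) and (iii) apply to each coordinate.*

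## 4 Discussion

### 4.1 Theoretical Development

1) *Range of validity.* For the interaction model, [1] covers fixed $p$. The product-rate condition covers $p=o(n)$ and needs both models to be correct. Corollary 3 covers $p=o(n^2/\log^4n)$ and needs one correct model for valid inference.

2) *The parameter count does not determine the difficulty.* Theorem 2 covers similarity models with $o(n^2/\log^3n)$ parameters. The laws in Appendix D, however, are also correctly specified by a subvector of $x\otimes x'$ of length $2(k+1)$. Root-$n$ estimation can therefore fail with $p\asymp d\asymp n/\log^2n$. In particular, the order of the first condition in (2) cannot be improved.

### 4.2 Scope

The tail and analyticity conditions are stronger than a fixed-dimensional argument needs, and the algorithms use the bounds $A$ and $d$. We do not claim that the second condition in (2) is necessary for every feature map.

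The upper and lower bounds concern a class with positivity but no uniform overlap constant. The laws in Appendix D have $\pi\ge1/\log n$, and the power of the logarithm may differ under uniform overlap. The results are asymptotic, and we report no experiments.

## 5 Conclusion

Normality, double robustness and efficiency of the generalized U statistic extend to dense outcome models with nearly as many parameters as there are pairs. For the logistic interaction model, the limit is of order $n^2/\log^4n$ parameters.

## Appendix A. Moment Bounds

In Appendices A–C, constants depend only on $A$, $\varsigma$ and $\psi$, and $n$ is large. Condition (2) gives $\rho\to0$.

### A.1 Proofs of Lemma 1 and Corollary 3

Let $f=v\chi$. In the Hoeffding decomposition, the degenerate terms of different unordered pairs are orthogonal. Hence
$$E|(U-P)f|^2\le\frac2m\big\{E|E(f\mid o)|^2+E|E(f\mid o')|^2\big\}+\frac{2P|f|^2}{m(m-1)}.$$
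For every unit $e$, Cauchy–Schwarz gives $\{e^\top E(v\chi\mid o)\}^2\le D_1E(\chi^2\mid o)$. So $|E(f\mid o)|^2\le D_1E(\chi^2\mid o)$, and likewise for $o'$. This proves Lemma 1.

For the examples, Minkowski's inequality gives $\|\,|x|^2\|_q\le2A^2q\dim x$.

- In the additive model, $D_1\le C|x|^2$.
- In the interaction model, $E(vv^\top\mid w)=xx^\top\otimes E(x'x'^\top)$, so again $D_1\le C|x|^2$.
- The similarity block has conditional second moment $\operatorname{diag}(a)E(a'a'^\top)\operatorname{diag}(a)$, whose norm is bounded. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks.

The same bounds hold for $D_2$.

Under (3), conditioning on $x'$ and then using Minkowski's inequality gives
$$\|x^\top\Gamma x'\|_q\le A\sqrt q\,\|\,|\Gamma x'|\,\|_q\le A^2q\|\Gamma\|_F.$$
Also $E\,z(1-z')vv^\top=E(zxx^\top)\otimes E\{(1-z)xx^\top\}\succeq I/A^2$. Thus (C1) and (C2) hold with $A^2$ in place of $A$. Since $d\asymp k$ and $p\asymp k^2$, Corollary 3 follows from Theorem 2. ∎

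### A.2 Curvature

The matrix $B(\theta)$ is block diagonal, with blocks $E\Lambda'(x^\top\beta)xx^\top$ and $E\,z(1-z')\psi'(v^\top\gamma)vv^\top$. Conditions (C1) and (C4) bound both from above. For unit $e$ and $|\gamma|\le A$, the quadratic form of the second block is at least
$$\min_{|s|\le M}\psi'(s)\,\Big\{\frac1A-\|e^\top v\|_4^2\,\Pr(|v^\top\gamma|>M)^{1/2}\Big\}.$$
By (C1), the braces exceed $1/(2A)$ for some $M=M(A)$. The first block is treated in the same way. This gives $c_0$ and $C_0$, and hence
$$\|I-\alpha B(\theta)\|_{\rm op}\le t^{-2}\qquad(|\theta|\le A).\tag{4}$$

### A.3 Taylor Forms

Pad $x,x',v$ with zeros to get $\xi_1,\xi_2,\xi_3\in\mathbb R^p$, so that the linear predictors are $\xi_1^\top\theta$, $\xi_2^\top\theta$ and $\xi_3^\top\theta$. Fix an expansion point with $|\theta|\le A$. Let $c_{r_1r_2r_3}(o,o')$ be the Taylor coefficients of $h$ in the three predictors, and define
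$$h_r[u_1,\dots,u_r]=\sum_{r_1+r_2+r_3=r}c_{r_1r_2r_3}\prod_{i\le r_1}\xi_1^\top u_i\prod_{r_1<i\le r_1+r_2}\xi_2^\top u_i\prod_{i>r_1+r_2}\xi_3^\top u_i .$$
Define $S_r$ in the same way. It is a sum of two terms $c\,\xi\prod_i\xi^\top u_i$, with $\xi=\xi_1$ and $\xi=\xi_3$.

When all $u_i$ are equal, these forms are the order-$r$ Taylor terms of $h$ and $S$. At the expansion point $\tilde\theta$, matrix multiplication gives
$$h(\Theta)_{ab}=\sum_{r\ge0}\ \sum_{a=a_0<\dots<a_r=b}h_r[N_{a_0a_1},\dots,N_{a_{r-1}a_r}],\tag{5}$$
and the same formula holds for $S$.

By (C4) and the corresponding bound for $\Lambda$, every coefficient of order $r$ satisfies
$$|c|\le C^{r+1}e^{|x^\top\beta|+|x'^\top\beta|}\{1+|v^\top\gamma|+z(1-z')|\varphi|\}.$$
Put $q_0=2+\varsigma/2$. By (C1), (C3) and Hölder's inequality,
$$\|cZ\|_{q_0}\le C^{r+1}\tag{6}$$
whenever each moment of $Z$ is bounded by a constant depending only on its order and $A$. This covers products of up to two factors $e^\top\xi_i$ with $|e|=1$.

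Let $\kappa^2=d+p/m$. For a random vector $u$ with covariance $\Sigma_u$, define its *noise* and *size* by
$$\nu(u)=\max\Big\{\|\Sigma_u\|_{\rm op}^{1/2},\ \frac{(\operatorname{tr}\Sigma_u)^{1/2}}{\kappa}\Big\},\qquad \sigma(u)=L|Eu|+(\kappa\sqrt L+L)\,\nu(u).$$
The functional $\nu$ is a seminorm, and it equals the standard deviation for a scalar. Tracking the trace separately is what allows $p>n$. Since $m\asymp n/L$,
$$(\kappa\sqrt L+L)\,m^{-1/2}\le C\rho^4.\tag{7}$$

**Lemma 6.** *Let $T$ be $h_r$ or $S_r$, with $0\le r\le L$.*

*(a) For deterministic $u_i$ and unit $e$, we have $\|e^\top T[u_1,\dots,u_r]\|_2\le A_r\prod_i|u_i|$, where $A_r=C^{r+1}r^r$ and $0^0=1$.*

*Now let the $u_i$ be square integrable, mutually independent, and independent of a batch of size $m$ with pair average $U$. Let $P$ act with the $u_i$ held fixed. Then:*

*(b) $\nu\{(U-P)T[u_1,\dots,u_r]\}\le C^{r+1}m^{-1/2}\prod_i\sigma(u_i)$.*

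*(c) $\nu\{PT[u_1,\dots,u_r]\}\le C^{r+1}\sum_j\nu(u_j)\prod_{i\ne j}\sigma(u_i)$.*

*Proof.* Each $T$ has at most $C^{r+1}$ terms, so it suffices to treat one. Write it as $c\,\eta_0\prod_{i=1}^r\eta_i^\top u_i$. Here $\eta_i\in\{\xi_1,\xi_2,\xi_3\}$ for $i\ge1$, and $\eta_0$ is $1$, $\xi_1$ or $\xi_3$. Define $q_1$ by $1/q_0+1/q_1=1/2$.

(a) Apply Hölder's inequality, with $c\,e^\top\eta_0$ in $L^{q_0}$ and each other factor in $L^{rq_1}$. Then use (6) and (C1).

For (b) and (c) we need a version of this bound for random $u_i$. Let $\eta\in\{\xi_1,\xi_2,\xi_3\}$, let $M$ be a fixed matrix, and let $\mathbf g$ be an independent standard Gaussian vector. Condition first on $\eta$, then on $\mathbf g$, and use Gaussian concentration. For $q\ge2$ this gives
$$C^{-1}\sqrt q\,\|\,|M\eta|\,\|_q\le\|\mathbf g^\top M\eta\|_q\le Cq\,\|\,|M^\top\mathbf g|\,\|_q\le C'q\big(\|M\|_F+\sqrt q\,\|M\|_{\rm op}\big).$$
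Given the pair $(o,o')$, the root mean square of $\eta_i^\top u_i$ is at most $|\eta_i^\top Eu_i|+|\Sigma_{u_i}^{1/2}\eta_i|$. By the last display, its $L^{rq_1}$ norm is at most $C\sigma(u_i)$. Independence of the $u_i$ and Hölder's inequality then give, for any scalar $\chi(o,o')$,
$$\Big\|\chi\prod_i\eta_i^\top u_i\Big\|_2\le C^r\|\chi\|_{q_0}\prod_i\sigma(u_i).\tag{8}$$

(b) Condition on the $u_i$. The conditional mean is zero. For scalar $f$ we have $\operatorname{Var}(Uf)\le CPf^2/m$. So (8) with $\chi=c\,e^\top\eta_0$ bounds the variance in every direction $e$.

For the trace, apply Lemma 1 with $\eta_0$ in place of $v$. Its weight $W=D_1+D_2+|\eta_0|^2/m$ satisfies $\|W\|_q\le Cq^2\kappa^2$. For $\eta_0=\xi_3$ this follows from the definition of $d$ and (C1). For $\eta_0=\xi_1$ it follows from $\dim x\le d$. Now use (8) with $\chi=c\sqrt W$, and (6) with $Z=\sqrt W/\kappa$.

(c) Write $\bar u_i=Eu_i$. By multilinearity,
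$$PT[u_1,\dots,u_r]-PT[\bar u_1,\dots,\bar u_r]=\sum_jM_j(u_j-\bar u_j),$$
where $M_j=PT[\bar u_1,\dots,\bar u_{j-1},\,\cdot\,,u_{j+1},\dots,u_r]$ is independent of $u_j$.

The $j$th term has covariance $E(M_j\Sigma_{u_j}M_j^\top)$. Its noise is therefore at most $(E\|M_j\|_{\rm op}^2)^{1/2}\nu(u_j)$. Let $u_i^\circ$ denote the arguments defining $M_j$. Cauchy–Schwarz gives
$$\|M_j\|_{\rm op}\le\sup_{|e|=|\tilde e|=1}\|c\,(e^\top\eta_0)(\tilde e^\top\eta_j)\|_2\ \Big\{P\prod_{i\ne j}(\eta_i^\top u_i^\circ)^2\Big\}^{1/2}.$$
Square, take expectations, and apply (6), (8) with $\chi=1$, and $\sigma(\bar u_i)\le\sigma(u_i)$. ∎

## Appendix B. Asymptotics of the Debiased DRGU

### B.1 Pilot Error

Let $e_j^2$ be the mean squared distance to $\theta^*$ after step $j$ of Algorithm 1. We have $PS(\theta)=-\bar B(\theta-\theta^*)$, where $\bar B$ averages $B(\cdot)$ over the segment from $\theta^*$ to $\theta$. Projection does not increase the distance to $\theta^*$. So (4), Lemma 1 and (6) give
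$$e_j^2\le t^{-4}e_{j-1}^2+C(dt^{-j}+pt^{-2j}).$$
Summing the geometric series gives $e_j^2\le C(dt^{-j}+pt^{-2j})$. At the last step $t^j\ge n\rho^2/C$. Hence
$$E|\tilde\theta-\theta^*|^2\le C\Big(\frac d{n\rho^2}+\frac p{n^2\rho^4}\Big)\le\frac{C\rho^4}{L^2}.$$

Put $\varepsilon=\rho/L$ and $\Delta=\theta^*-\tilde\theta$. Then $|\Delta|\le\varepsilon$ with probability at least $1-C\rho^2$. From now on we condition on a pilot with this property and expand at $\tilde\theta$.

### B.2 Bias

Define the polynomial maps
$$F(u)=u+\alpha\sum_{r<L}PS_r[u,\dots,u],\qquad Q(u)=\sum_{r<L}Ph_r[u,\dots,u].$$
The multilinear parts of $F$ are $F_1=I-\alpha B(\tilde\theta)$ and $F_r=\alpha PS_r$ for $r\ne1$. We have $|F_0|\le C\varepsilon$ and $\|F_1\|_{\rm op}\le t^{-2}$. After enlarging $C$, each $F_r$ has norm at most $A_r$.

For $2\le r\le L$ we have $r^r\le r^2L^{r-2}$, and $L\varepsilon=\rho\to0$. So for $s=O(\varepsilon)$,
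$$\sum_{r=2}^LA_rs^r=O(\varepsilon^2),\qquad\sum_{r=2}^LrA_rs^{r-1}=O(\varepsilon).\tag{9}$$

Define a deterministic sequence by $\mu_1=F_0$ and
$$\mu_j=\sum_{r=1}^{L-1}\ \sum_{j_1+\dots+j_r=j-1}F_r[\mu_{j_1},\dots,\mu_{j_r}]\qquad(j\ge2),$$
where all $j_i\ge1$.

By induction in (1), $N_{ab}$ depends only on batches $a,\dots,b-1$, and its law depends only on $b-a$. The arguments in each term of (5) are therefore independent of one another and of batch $b$. They are square integrable by Lemma 6. It follows that $EN_{a,a+j}=\mu_j$.

Let $M_J=\sum_{j\le J}t^j|\mu_j|$, with $M_0=0$. The recursion gives
$$M_{J+1}\le Ct\varepsilon+t^{-1}M_J+t\sum_{r=2}^{L-1}A_rM_J^r .$$
Choose $C_1\ge\max\{1,\,2Ct/(1-t^{-1})\}$. By (9), $M_J\le C_1\varepsilon$ implies $M_{J+1}\le C_1\varepsilon$. Hence
$$\sum_{j\ge1}t^j|\mu_j|\le C_1\varepsilon.\tag{10}$$
So $\mu=\sum_j\mu_j$ converges absolutely, and summing the recursion gives $\mu=F(\mu)$.

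Apply Taylor's formula with integral remainder, using Lemma 6(a) along the segment from $\tilde\theta$ to $\theta^*$. This gives
$$|F(\Delta)-\Delta|+|Q(\Delta)-\delta^*|\le CA_L\varepsilon^L\le C(C\rho)^L\le Ct^{-L}\le C/n .$$
On the ball of radius $C_1\varepsilon$, (9) shows that $F$ has Lipschitz constant $t^{-2}+O(\varepsilon)$ and $Q$ has Lipschitz constant $O(1)$. Therefore $|\mu-\Delta|\le C/n$ and $|Q(\mu)-\delta^*|\le C/n$.

Finally, $Q(\mu)=\sum_{j\ge0}Q_j$, where $Q_0=Ph_0$ and
$$Q_j=\sum_{r=1}^{L-1}\ \sum_{j_1+\dots+j_r=j}Ph_r[\mu_{j_1},\dots,\mu_{j_r}].$$
By (9) and (10), $\sum_jt^j|Q_j|\le C$. By (5) and independence, $E\hat\delta_l=\sum_{j<L}Q_j$. The omitted tail is at most $Ct^{-L}$, so
$$|E\hat\delta_l-\delta^*|\le C/n.\tag{11}$$

### B.3 Noise

For $0\le J\le L-1$, put
$$X_J=\sum_{j=1}^Jt^j\nu(N_{1,j+1}),\qquad Y_J=\sum_{j=1}^Jt^j\sigma(N_{1,j+1}).$$
By (7) and (10),
$$Y_J\le C_1\rho+C\rho^4\sqrt m\,X_J.\tag{12}$$

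We have $N_{12}=\alpha U_1S(\tilde\theta)$, so $\nu(N_{12})\le Cm^{-1/2}$. For $j\ge2$, write (1) as
$$N_{1,j+1}=F_1N_{1j}+Z_j .$$
Here $Z_j$ consists of $\alpha(U_j-P)S_1[N_{1j}]$ and the terms of order $r\ge2$. In the latter, split $U_j=(U_j-P)+P$. Lemma 6(b) and (c), summed over the chains in (5), give for $J\le L-2$
$$\sum_{j=2}^{J+1}t^j\nu(Z_j)\le m^{-1/2}\sum_{r=1}^{L-1}C^{r+1}Y_J^r+X_J\sum_{r=2}^{L-1}rC^{r+1}Y_J^{r-1}.\tag{13}$$

Suppose $X_J\le C_2m^{-1/2}$. Then $Y_J=O(\rho)$ by (12), and the right side of (13) is $O(\rho m^{-1/2})$. Since $\nu(F_1u)\le t^{-2}\nu(u)$,
$$X_{J+1}\le Ctm^{-1/2}+t^{-1}X_J+O(\rho m^{-1/2}).$$
With $C_2=2Ct/(1-t^{-1})$, this is at most $C_2m^{-1/2}$. By induction,
$$X_{L-1}=O(m^{-1/2}),\qquad Y_{L-1}=O(\rho).\tag{14}$$

Let $\mathcal E_j=N_{1,j+1}-F_1^{j-1}N_{12}=\sum_{i=2}^jF_1^{j-i}Z_i$. By (13) and (14),
$$\sum_{j=1}^{L-1}t^j\nu(\mathcal E_j)\le\frac1{1-t^{-1}}\sum_{i=2}^{L-1}t^i\nu(Z_i)=O(\rho m^{-1/2}).\tag{15}$$

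### B.4 Linearization

Let $\tilde G=\nabla Ph(\tilde\theta)$. For $1\le j<L$, let $R_j$ be the centered version of
$$U_{j+1}[h(\Theta)_{1,j+1}]-\tilde G^\top F_1^{j-1}N_{12}.$$
By (5), this expression is the sum of $\tilde G^\top\mathcal E_j$, the term $(U_{j+1}-P)h_1[N_{1,j+1}]$, and the terms of order $r\ge2$. Bound the first by (15), and the others as in (13), using (14). This gives $\sum_{j\ge1}t^j\|R_j\|_2=O(\rho m^{-1/2})$.

Summing the powers of $F_1$,
$$\hat\delta_1-E\hat\delta_1=(U_1-P)\tilde f+\sum_{j=1}^{L-1}R_j,\qquad \tilde f=h(\tilde\theta)+\tilde G^\top(I-F_1^{L-1})B(\tilde\theta)^{-1}S(\tilde\theta).$$

By Lemma 6(a) with $r=1$, the functions $h(\theta)$ and $e^\top S(\theta)$ are Lipschitz in $L^2$ on $\{|\theta|\le A\}$. With $r=2$, the same lemma shows that $\nabla Ph(\theta)$ and $B(\theta)$ are Lipschitz there. Also $\|F_1^{L-1}\|_{\rm op}\le Cn^{-2}$. Hence $\|\tilde f-f^*\|_2=O(\rho)$.

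Let $\bar\vartheta_l$ be the mean of $\vartheta$ over batch $l$, and put $R_0=(U_1-P)\tilde f-\bar\vartheta_1$. The degenerate part of $U_1f^*$ has $L^2$ norm $O(1/m)$. Together with (7), this gives $\|R_0\|_2=O(\rho m^{-1/2})$.

Combining these bounds with (11), for each starting batch $l$ we get
$$\hat\delta_l-\delta^*=\bar\vartheta_l+\sum_{j=0}^{L-1}R_j^{(l)}+O(n^{-1}),\qquad\sum_{j=0}^{L-1}t^j\|R_j^{(l)}\|_2=O(\rho m^{-1/2}).\tag{16}$$

The variable $R_j^{(l)}$ is centered and depends only on batches $l,\dots,l+j$, read cyclically. It is thus independent of all but at most $2j+1$ of the variables $R_j^{(l')}$. Since $\sqrt{2j+1}\le Ct^j$,
$$\Big\|\frac1L\sum_l\sum_jR_j^{(l)}\Big\|_2\le\sum_j\sqrt{\frac{2j+1}L}\,\|R_j^{(1)}\|_2=O\Big(\frac\rho{\sqrt{mL}}\Big)=o(n^{-1/2}).$$

These bounds are uniform over pilots with $|\Delta|\le\varepsilon$, an event whose probability tends to one. Unconditionally, $L^{-1}\sum_l\bar\vartheta_l-n^{-1}\sum_i\vartheta(o_i)$ has mean zero and variance $V\{(mL)^{-1}-n^{-1}\}=o(1/n)$. This proves the expansion of $\hat\delta$.

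For $e^\top\hat\theta$, repeat the argument with $h(\theta)$ replaced by $e^\top\theta$. Its Taylor forms are $h_0=e^\top\tilde\theta$, $h_1[u]=e^\top u$ and $h_r=0$ for $r\ge2$. They satisfy Lemma 6.

### B.5 Normality and Variance Estimation

By (6), $\|\vartheta\|_{q_0}\le C$. Lyapunov's theorem therefore applies when $V$ is bounded away from zero.

By (16), $\sqrt m(\hat\delta_l-\delta^*)$ differs from $\sqrt m\,\bar\vartheta_l$ by $o(1)$ in conditional $L^2$, uniformly in $l$. The variables $\sqrt m\,\bar\vartheta_l$ are i.i.d. with mean zero and variance $V$. Their $q_0$th moments are bounded, by the Marcinkiewicz–Zygmund inequality.

Since $L\to\infty$, their sample variance is $V+o_p(1)$. The sample standard deviation is a seminorm, so $\hat V=V+o_p(1)$ as well. This proves Theorem 2(i).

Expansion (16) is preserved by fixed linear combinations over time points. The same argument, with polarization for the covariances, gives Corollary 5. ∎

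## Appendix C. Robustness and Semiparametric Efficiency

By (C2) and (C4), each block of $B(\theta)$ is positive definite for every $\theta$. So each block of $PS$ has at most one root. A correct model supplies a root of its own block, whatever the other model is. That root must be the corresponding part of $\theta^*$.

Write $\Lambda_\beta=\Lambda(x^\top\beta)$, $\Lambda_\beta^\dagger=\Lambda(x'^\top\beta)$ and $\psi_\gamma=\psi(v^\top\gamma)$. Conditioning on $(w,w')$ gives
$$Ph(\beta,\gamma)=E\Big[\frac{\pi(w)\{1-\pi(w')\}}{\Lambda_\beta(1-\Lambda_\beta^\dagger)}(g-\psi_\gamma)+\psi_\gamma\Big].$$
If the propensity model is correct, then $Ph(\beta^*,\gamma)=\delta$ for all $\gamma$. If the outcome model is correct, then $Ph(\beta,\gamma^*)=\delta$ for all $\beta$. This proves (ii).

If both are correct, these two identities give $G=0$, so $\vartheta=\mathcal H[h(\theta^*)]$. Define
$$\varphi_1(s)=E\varphi(s-y'(0)),\qquad \varphi_0(s)=E\varphi(y'(1)-s),$$
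$$g_1(w)=E\{g(w,w')\mid w\},\qquad g_0(w)=E\{g(w',w)\mid w\}.$$
Integrating out one subject gives
$$\vartheta=\frac z{\pi(w)}\{\varphi_1(y)-g_1(w)\}+\frac{1-z}{1-\pi(w)}\{\varphi_0(y)-g_0(w)\}+g_1(w)+g_0(w)-2\delta .$$
This is the efficient influence function of $\delta$ in the nonparametric model [1, 2], which proves (iii). ∎

## Appendix D. Lower Bound for the Interaction Model

Symbols introduced here are local to this appendix, and $c,C$ denote absolute constants. Put $D=k-2$ and
$$\tau=\tfrac12\sqrt{\epsilon\log n},\qquad\sigma=\frac{16\pi\epsilon^{-3/2}}{\log n},\qquad T=\frac{2\sqrt{\log n}}\sigma .$$
Then $e^{-\tau^2}=e^{-\pi T/\tau}=n^{-\epsilon/4}$. For large $n$ we have $\tau\ge2$, $\sigma\le1/2$ and $\tau\sigma\le1$.

### D.1 Construction

Write $w=(u,\omega)$ with $\omega\in\mathbb R^{D+1}$. For $\zeta\in\{-1,1\}^D$, define the unit vector and index
$$b_\zeta=\big(\sqrt{1-\sigma^2},\ \sigma\zeta/\sqrt D\big),\qquad s=s_\zeta=b_\zeta^\top\omega .$$
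The law $P_{\zeta,\pm}$ is as follows.

- The treatment $z$ is Bernoulli$(1/2)$.
- Independently of $(z,\omega)$, the covariate $u$ equals $\tau$ with probability $e^{-\tau^2}$. Otherwise it is uniform on $\{0,1\}$.
- Given $z=0$, the density of $\omega$ is the standard Gaussian density times $1\pm\sigma\sin(Ts)$.
- Given $z=1$, the coordinates of $\omega$ are independent. The first has law $(1-\tau^{-2})\,\mathrm{Unif}[2,3]+\tau^{-2}N(0,1)$, and the others are standard Gaussian.

Given $w$, the potential outcomes are independent of $z$ and have these laws.

- The sign and magnitude of $y(1)$ are independent. The sign is positive with probability $\Lambda(\tau s)$. The magnitude is $2$ with probability
$$a(s)=\frac{\tanh(s/2)}{\tanh(\tau s/2)}\in(0,1),\qquad a(0)=1/\tau,$$
and is $1$ otherwise.
- The outcome $y(0)$ is $0$ if $u=\tau$, uniform on $\{\pm3/2\}$ if $u=1$, and uniform on $\{\pm3\}$ if $u=0$.

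For $u'=\tau$, $1$ and $0$, the conditional probability that $y(1)>y'(0)$ is, respectively,
$$\Lambda(\tau s),\qquad\tfrac12+\tfrac12a(s)\tanh(\tau s/2)=\Lambda(s),\qquad\tfrac12 .$$
So $g(w,w')=\Lambda(su')$. The interaction model is correct with $\|\Gamma\|_F=1$, and it uses only the features $x\otimes(1,u')$.

We now check the remaining conditions. The covariates are uniformly sub-Gaussian: $Ee^{u^2}\le e+1$, the treated coordinates are independent and sub-Gaussian, and the control density of $\omega$ is at most twice the Gaussian one. Comparing the two densities gives $1/(3\tau^2)\le\pi(w)<1$.

Let $M$ be the product law of $w$ with $\omega_1$ uniform on $[2,3]$, the other coordinates of $\omega$ standard Gaussian, and $u$ as above. The covariate law in each arm dominates $cM$. Under $M$, the coordinates are independent, their variances are bounded below, and the mean vector is bounded. Hence $E_Mxx^\top\succeq cI$, which gives (3).

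Equivalence of the second and fourth moments also gives $E_M|x^\top\beta|\ge c|\beta|$. The population logistic loss is therefore at least
$$E\{(1-2z)x^\top\beta\}_+\ge cE_M|x^\top\beta|\ge c'|\beta|.$$
It equals $\log2$ at $\beta=0$, so it has a minimizer with $|\beta^*|\le C$. Thus every $P_{\zeta,\pm}$ lies in $\mathcal P_k(A_0)$ for an absolute $A_0$.

### D.2 Separation of the Effects

The law of $s$ does not depend on $\zeta$, so the effect under $P_{\zeta,\pm}$ is a number $\delta_\pm$. With $Z$ standard Gaussian,
$$\delta_+-\delta_-=\sigma\,EJ(u'),\qquad J(u)=E\{\Lambda(uZ)\sin(TZ)\}.$$
Clearly $J(0)=0$.

For $u\ge1$, shift the integral of $\Lambda(us)e^{iTs}e^{-s^2/2}/\sqrt{2\pi}$ to the line $\operatorname{Im}s=2\pi/u$. It crosses one pole, at $s=i\pi/u$, where $\Lambda(us)$ has residue $1/u$. On the new line $|\Lambda(us)|\le1$. Taking imaginary parts,
$$\Big|J(u)-\frac{\sqrt{2\pi}}u\,e^{\pi^2/(2u^2)}e^{-\pi T/u}\Big|\le e^{2\pi^2}e^{-2\pi T/u}.$$
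For large $n$, this gives $J(1)>0$ and $J(\tau)\ge n^{-\epsilon/4}/\tau$. Hence
$$\delta_+-\delta_-\ge\frac\sigma\tau\,n^{-\epsilon/2}\ge2n^{-\epsilon}.\tag{17}$$

### D.3 Information in the Treated Subjects

Let $q_s$ be the four-point law of $y(1)$, and let $I(s)$ be its Fisher information. Direct differentiation gives
$$(\log a)'=\frac1{\sinh s}-\frac\tau{\sinh\tau s},$$
$$\{\log(1-a)\}'=\frac{\tau-1}2\coth\frac{(\tau-1)s}2-\frac\tau2\coth\frac{\tau s}2-\frac12\tanh\frac s2 .$$

Since $|1/\sinh r-1/r|\le1$, the first expression is at most $2\tau$ in absolute value. For $s\ge1$ it is at most $1$. Since $|(r\coth r)'|\le1$, the second is at most $1$ in absolute value everywhere. The sign of $y(1)$ has score at most $\tau$ in absolute value and information at most $\tau^2e^{-\tau|s|}$. Therefore
$$|\partial_s\log q_s|\le3\tau,\qquad I(s)\le9\tau^2\ \text{ for all }s,\qquad I(s)\le2\ \text{ for }s\ge1 .$$

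For two indices with difference $\Delta=s-\tilde s$, it follows that
$$\chi^2(q_s\|q_{\tilde s})\le4e^{3\tau|\Delta|}\sum_y\big(\sqrt{q_s(y)}-\sqrt{q_{\tilde s}(y)}\big)^2\le\Delta^2e^{3\tau|\Delta|}\sup I,$$
where the supremum is over the segment between $s$ and $\tilde s$.

Take $s=s_\zeta$ and $\tilde s=s_{\zeta'}$, and average over a treated subject. The difference $\Delta$ is centered Gaussian with variance at most $4\sigma^2$, and it is independent of $\omega_1$. Since $\tau\sigma\le1$, we have $\|\Delta^2e^{3\tau|\Delta|}\|_2\le C\sigma^2$. There are three cases.

- The Gaussian component of $\omega_1$ has weight $\tau^{-2}$, so it contributes at most $C\sigma^2$.
- On the uniform component with both indices at least $1$, the contribution is at most $C\sigma^2$.
- On the uniform component, one of the indices is below $1$ with probability at most $2e^{-1/(4\sigma^2)}$. By Cauchy–Schwarz this contributes at most $C\tau^2\sigma^2e^{-1/(8\sigma^2)}\le C'\sigma^2$.

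Thus the densities $p_\zeta$ of one treated subject satisfy, for an absolute constant $C_*$,
$$\chi^2(p_\zeta\|p_{\zeta'})\le C_*\sigma^2\qquad\text{for all }\zeta,\zeta'.\tag{18}$$

### D.4 Comparison of the Mixtures

Let $Q_\pm$ be the law of the sample under $P_{\zeta,\pm}$, averaged over uniform $\zeta$. Let $Q_0$ be the same mixture with the sine perturbation removed. Condition on the treatment indicators, whose law is the same under all three, and let $n_0$ be the number of controls.

Let $\ell_\zeta$ be the joint density of the treated subjects, and put $\bar\ell=E_\zeta\ell_\zeta$. Control outcomes depend only on $u$, and the sine has Gaussian mean zero. Hence
$$1+\chi^2(Q_\pm\|Q_0)=E_{\zeta,\zeta'}\big[W_{\zeta\zeta'}(1+\sigma^2H_{\zeta\zeta'})^{n_0}\big],\qquad W_{\zeta\zeta'}=\int\frac{\ell_\zeta\ell_{\zeta'}}{\bar\ell}.$$
Here $\zeta$ and $\zeta'$ are independent and uniform. With $r=b_\zeta^\top b_{\zeta'}$ and $\omega$ standard Gaussian,
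$$H_{\zeta\zeta'}=E\{\sin(Ts_\zeta)\sin(Ts_{\zeta'})\}=\tfrac12\big\{e^{-T^2(1-r)}-e^{-T^2(1+r)}\big\}.$$

We have $EW_{\zeta\zeta'}=1$. Jensen's inequality gives $1/\bar\ell\le E_{\zeta''}(1/\ell_{\zeta''})$. Cauchy–Schwarz and (18) give $\int p_\zeta p_{\zeta'}/p_{\zeta''}\le1+C_*\sigma^2$. Together these yield
$$W_{\zeta\zeta'}\le e^{C_*n\sigma^2}.$$

If $\zeta^\top\zeta'\le D/2$, then $1-r\ge\sigma^2/2$ and $H_{\zeta\zeta'}\le n^{-2}$. The complementary event has probability at most $e^{-D/8}$, by Hoeffding's inequality. Therefore
$$1+\chi^2(Q_\pm\|Q_0)\le e^{1/n}+\exp\{(C_*+1)n\sigma^2-D/8\}.$$

Take $K_\epsilon=17(C_*+1)(16\pi)^2\epsilon^{-3}$. For large $n$, we then have $D\ge16(C_*+1)n\sigma^2$, and the last term is at most $e^{-D/16}\to0$. The bound is uniform in the treatment indicators, so $\mathrm{TV}(Q_+,Q_-)\to0$.

By (17), no estimate can be at distance less than $n^{-\epsilon}$ from both $\delta_+$ and $\delta_-$. For any estimator, the error probabilities under $Q_+$ and $Q_-$ therefore sum to at least $1-\mathrm{TV}(Q_+,Q_-)$. Each is an average over laws in $\mathcal P_k(A_0)$. This proves Theorem 4. ∎
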